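\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Near-Optimal Inapproximability of the Likelihood Gain in the BTL-NMF Ranking Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inapproximability of the BTL-NMF Likelihood Gain}
\institute{}
\maketitle

\begin{abstract}
The BTL-NMF model of Xia, Tan, Filstroff and F\'evotte pools the results of $M$ tournaments through a skill matrix of nonnegative rank $K$. Their guarantee for likelihood maximization concerns stationary points. We determine, up to a factor $M^{\delta}$ for any $\delta>0$, how much likelihood a polynomial-time algorithm can guarantee on worst-case datasets. Fitting $K-1$ tournaments separately and using fair coins in the others attains essentially a fraction $(K-1)/M$ of the optimal log-likelihood gain over fair coins. We prove that, for every fixed $K\ge2$ and $\delta>0$, it is NP-hard to exceed the fraction $M^{\delta-1}$ with $K$ factors. This holds even if two factors suffice to make the likelihood arbitrarily close to one. If skill ratios and the number of matches per tournament are bounded by a sufficiently large constant, it remains NP-hard to tell a nearly perfect two-factor fit from a negligible $K$-factor gain. For growing $K$, we obtain the approximation threshold $M/K$, up to a factor $M^\delta$, without the promise of a perfect two-factor fit.
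\end{abstract}

\section{Introduction}
In the Bradley-Terry-Luce (BTL) model~\cite{BT,Luce}, the odds that one player beats another equal the ratio of their skills. Xia, Tan, Filstroff and F\'evotte~\cite{Xia} let skills depend on the tournament. For $M$ tournaments and $N$ players, they set
\begin{equation}\label{eq:model}
\Pr(i\text{ beats }j\text{ in tournament }m)=\frac{[\bL]_{mi}}{[\bL]_{mi}+[\bL]_{mj}},\qquad \bL=\bW\bH,
\end{equation}
where $\bW\in\mathbb{R}_+^{M\times K}$ and $\bH\in\mathbb{R}_+^{K\times N}$, as in nonnegative matrix factorization (NMF)~\cite{LS}. The purpose of this \emph{BTL-NMF model} is to let many tournaments share a few latent factors. For men's tennis, a fit with $K=2$ largely separates clay from the other surfaces.

The theorem of~\cite{Xia} states that the limit points of a majorization-minimization (MM) algorithm are stationary. Its experiments suggest more, since random restarts return roughly the same factors. It is therefore natural to ask for a guarantee on the \emph{value} of the likelihood. One might settle for a small part of the optimal improvement over fair coins, assume that two factors explain the data perfectly, and allow the algorithm a hundred factors. We show that even this is NP-hard. In the worst case, an efficient algorithm does hardly better than one that makes no attempt to pool tournaments.

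\subsection{Main Contributions}
We score a model by its log-likelihood gain over fair coins, scaled so that fair coins score $0$ and likelihood one scores $1$.

\paragraph{Lower Bound:} For every fixed $K\ge2$ and $\delta\in(0,1)$, it is NP-hard to distinguish datasets on which two factors score arbitrarily close to $1$ from datasets on which $K$ factors score at most $M^{\delta-1}$ (Theorem~\ref{thm:main}). The exponent is optimal, because separate fitting scores essentially $(K-1)/M$ in the first case (Proposition~\ref{prop:sep}). The rank two is also optimal, because fitting one factor is a convex problem. The bound extends to outcomes sampled from the model itself on a worst-case schedule, unless $\mathrm{NP}=\mathrm{RP}$ (Corollary~\ref{cor:sample}).

\paragraph{Bounded Skills:} Theorem~\ref{thm:main} uses very large skill ratios, and a gap of its size requires them (Proposition~\ref{prop:range}). The hardness itself does not. A gap of $1-\delta$ against $\delta$ persists when skill ratios and tournament sizes are bounded by a constant depending on $K$ and $\delta$ (Theorem~\ref{thm:bounded}).

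\paragraph{Many Factors:} If the two-factor optimum is only promised to be at least $M^{-\delta}$, then it is NP-hard to score more than $KM^{\delta-1}$, for all $K$ simultaneously (Theorem~\ref{thm:allK}).

\medskip
These are worst-case results about the likelihood, and the hard datasets have polynomially many more players than tournaments. They do not bear on the empirical findings of~\cite{Xia}.

\subsection{Related Work}
We know of no published hardness result for the BTL-NMF likelihood. Exact NMF is NP-hard when the rank is part of the input~\cite{Vavasis}, and low-rank approximation with missing entries is NP-hard at rank one~\cite{GG}. Vandaele~\cite{Vandaele} recently proved that rank-two NMF in the Frobenius norm is strongly NP-hard, and reports a concurrent NP-hardness proof by Colbrook. These results concern other objectives, and they do not separate a perfect fit from a nearly useless one.

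Hardness with slack in the rank has been studied for matrix completion. Hardt, Meka, Raghavendra and Weitz~\cite{HMRW} rule out completing a bounded rank-three matrix to a bounded matrix of any constant rank, under hardness assumptions on graph coloring. Chawin and Haviv~\cite{CH} prove NP-hard rank gaps for positive semidefinite and for bounded completions, starting from a sufficiently large constant rank. In our problem no entry of $\bL$ is observed and the output need not be bounded. Guruswami et al.~\cite{GHMRC} show that beating a random ordering is Unique-Games-hard. They count correctly ordered pairs, whereas the likelihood of a single BTL ranking is easy to optimize. On the positive side, convex methods can learn low-rank matrices of \emph{log}-skills of bounded nuclear norm from random comparisons~\cite{Park}.

The closest reductions go from graph coloring to poset dimension~\cite{Yannakakis,HJ,CLN} and to digraph coloring~\cite{CGKNT}. They spend at least one linear order on each color, and Theorem~\ref{thm:allK} adapts this idea. For Theorem~\ref{thm:main}, polynomially many colors must be encoded in two factors, in a way that additional factors cannot circumvent. The selectors and switches of Sec.~\ref{sec:red} do this. Their analysis borrows the longest-path argument of Erd\H{o}s and Szekeres, Gallai and Roy~\cite{ES,Gallai,Roy}, the monotonicity of maximizers~\cite{Topkis}, a maximum over shifted iterates as in nonlinear Perron-Frobenius theory~\cite{GauGun}, and the description of tropical convex hulls by sectors~\cite{DS}.

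\subsection{Paper Outline}
Sec.~\ref{sec:setup} defines the score and analyzes separate fitting. Sec.~\ref{sec:red} develops the reduction and ends with the main theorem. Sec.~\ref{sec:ext} treats bounded skills and growing $K$. Sec.~\ref{sec:con} lists open problems.

\section{Problem Setup, Likelihood Gain, and a Baseline}\label{sec:setup}
\subsection{Problem Definition}
Write $[M]=\{1,\ldots,M\}$. A dataset $\cD$ is a list of $n\ge1$ matches, each recording a tournament, a winner and a loser. Its size is $M+N+n$, so the match counts of~\cite{Xia} are given in unary. A \emph{$K$-factor model} is a pair $(\bW,\bH)$ as in~\eqref{eq:model} for which every match has a positive denominator. If $f(\bW,\bH)$ is its negative log-likelihood, its \emph{score} is
\[
\rho(\bW,\bH):=1-\frac{f(\bW,\bH)}{n\log 2}.
\]
This is McFadden's likelihood ratio index~\cite{McFadden} with fair coins as the null model. Let $\rho_K^*\in[0,1]$ be the supremum of the score over $K$-factor models. Then $\rho_K^*=1$ means that the likelihood can be made arbitrarily close to one, and $\rho^*_M$ is the supremum over all skill matrices.

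By continuity, $\rho_K^*$ is unchanged if $\bW$ and $\bH$ are required to be entrywise positive. The regularized objective of~\cite{Xia} adds a constant to the entries of $\bH$. This gives another $K$-factor model, so our upper bounds on $\rho_K^*$ cover that objective too.

\subsection{The Gain of a Tournament}
For positive $\bL$, put $\theta_{mi}:=\log[\bL]_{mi}$. A win of $i$ over $j$ in tournament $m$ has \emph{margin} $\Delta=\theta_{mi}-\theta_{mj}$ and \emph{gain}
\[
g(\Delta):=\log2-\log(1+e^{-\Delta})=\Delta/2-\log\cosh(\Delta/2).
\]
The function $g$ is increasing and concave, and
\begin{equation}\label{eq:g}
\Delta/2-\Delta^2/8\le g(\Delta)\le\min\{\Delta/2,\ \log2\}.
\end{equation}
Let $\Gamma_m$ be the total gain of the matches in tournament $m$. Then $\rho\, n\log2=\sum_m\Gamma_m$.

\subsection{Fitting Tournaments Separately}
\begin{proposition}\label{prop:sep}
Given $2\le K\le M$ and $\zeta\in(0,1)$, a $K$-factor model with score at least $\frac{K-1}{M}\rho_M^*-\zeta$ can be found in time polynomial in the size of $\cD$ and $1/\zeta$.
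\end{proposition}
\begin{proof}
Put $\zeta'=\zeta\log2/M$ and $C=\log(2n/\zeta')$. Regard $\Gamma_m$ as a concave function of $(\theta_{mi})_{i\in[N]}$. Sort these coordinates and shrink to $C$ every consecutive gap that exceeds $C$. A negative margin can only increase, and a positive margin that changes remains at least $C$. So $\Gamma_m$ decreases by at most $ne^{-C}=\zeta'/2$. Concave maximization over $[0,NC]^N$ therefore finds, in polynomial time, a skill vector whose gain is within $\zeta'$ of $\sup\Gamma_m$.

Give each of the $K-1$ tournaments with the largest computed gains a factor of its own. Assign all other tournaments to a last factor in which all skills are equal. The total gain is at least $\frac{K-1}{M}(\rho_M^*n\log2-M\zeta')$. \qed
\end{proof}

\section{The Reduction and Its Guarantees}\label{sec:red}
The tournaments will be the vertices of a graph $G$ on $[M]$, with chromatic number $\chi(G)$ and independence number $\alpha(G)$. In a two-factor model, tournament $m$ is described by the point $\log(w_{m2}/w_{m1})$ on a line. If these points represent a proper $q$-coloring, every walk of length $q$ in $G$ moves both up and down. If instead $\alpha(G)$ is small, then in any $K$-factor model every large set of tournaments contains a long walk along which all the ratios $w_{mk}/w_{ml}$ are monotone. We build matches that can be explained in the first situation and that cannot be explained along such a walk.

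\subsection{From Likelihoods to Max-Plus Inequalities}
A \emph{network} consists of a set of players, a set of \emph{comparisons} $i\to_m j$ (read ``$i$ beats $j$ in $m$''), and two distinguished players $\sigma_m\ne\tau_m$ for each $m\in[M]$. Let the integer $E\ge1$ bound the number of comparisons in each tournament.

For integers $A,R\ge1$, put $L:=2ARE$ and define the dataset $\cD(A,R)$ as follows. Each comparison is played $R$ times with the stated result. In addition, tournament $m$ contains a \emph{ladder} of $L$ matches
\[
\tau_m\to_m \ell_1\to_m\cdots\to_m \ell_{L-1}\to_m\sigma_m
\]
through $L-1$ new players.

For a positive $K$-factor model, let $x_m=(\log w_{mk})_k$ and $y_i=(\log h_{ki})_k$. For $x,y\in\mathbb{R}^K$, write $\ip{x}{y}:=\max_k\,(x(k)+y(k))$. Then
\begin{equation}\label{eq:trop}
\ip{x_m}{y_i}\le\theta_{mi}\le\ip{x_m}{y_i}+\log K.
\end{equation}

\begin{lemma}\label{lem:ladder}
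Let $\eta:=4AE+\log K$. For every positive $K$-factor model of $\cD(A,R)$, there is a set $S\subseteq[M]$ such that $\rho\le2|S|/M+2/A$ and, for every $m\in S$,
\begin{align}
\ip{x_m}{y_j}&\le\ip{x_m}{y_i}+\eta\quad\text{for each comparison }i\to_mj\text{ of the network},\label{eq:weak}\\
\ip{x_m}{y_{\sigma_m}}&\le\ip{x_m}{y_{\tau_m}}-(2R-\log K).\label{eq:strong}
\end{align}
\end{lemma}
\begin{proof}
Let $S$ be the set of $m$ with $\Gamma_m\ge L/A=2RE$. Every tournament has between $L$ and $2L$ matches. Hence
\[
\rho\le\frac{2L|S|\log2+ML/A}{ML\log2}\le\frac{2|S|}{M}+\frac2A.
\]
Fix $m\in S$. The margins along the ladder telescope, so~\eqref{eq:g} gives
\[
2RE\le\Gamma_m\le RE+(\theta_{m\tau_m}-\theta_{m\sigma_m})/2.
\]
Thus $\theta_{m\tau_m}-\theta_{m\sigma_m}\ge2R$. For a comparison $i\to_mj$, \eqref{eq:g} also gives
\[
2RE\le\Gamma_m\le L+RE+R(\theta_{mi}-\theta_{mj})/2.
\]
Thus $\theta_{mj}-\theta_{mi}\le2L/R=4AE$. Now apply~\eqref{eq:trop}. \qed
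\end{proof}

\subsection{Selectors}
Fix integers $K,q\ge2$, and put $J:=K^2$ and $P:=q^J$. A \emph{step} is an ordered pair of adjacent vertices of $G$. The length of a walk is its number of steps, and walks may repeat vertices. A \emph{label} is a sequence of $J$ steps. We write it as $(u_{ab},v_{ab})_{a,b\in[K]}$, where $(u_{ab},v_{ab})$ is step number $(a-1)K+b$.

A walk of length $Jq$ splits into $J$ consecutive segments of length $q$. A label is \emph{drawn from} the walk if, for each $j$, its $j$th step is a step of the $j$th segment. A label \emph{alternates} under a coloring $c:[M]\to[q]$ if
\begin{equation}\label{eq:alt}
(-1)^{b+1}\big(c(v_{ab})-c(u_{ab})\big)\ge1\qquad\text{for all }a,b\in[K].
\end{equation}

A \emph{selector} is a directed multigraph whose nodes have levels in $\{0,\ldots,P\}$, including a node $\sigma$ at level $0$ and a node $\tau$ at level $P$. Every arc goes from one level to the next and carries a label. We require two properties.
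\begin{itemize}
\item[(S1)] Under every proper coloring $c:[M]\to[q]$, every $\sigma$--$\tau$ path has an arc whose label alternates.
\item[(S2)] For every walk of length $Jq$, some $\sigma$--$\tau$ path has all its labels drawn from that walk.
\end{itemize}

\begin{lemma}\label{lem:sel}
\textup{(i)} For fixed $K$, a selector with at most $(qM^2)^J$ arcs can be built in time polynomial in $q$ and $M$.

\textup{(ii)} For fixed $K,q,d$ and graphs of maximum degree at most $d$, one can build in polynomial time a selector in which each vertex occurs in the labels of at most $(Jq+1)d^{Jq}P$ arcs.
\end{lemma}
\begin{proof}
Under a proper $q$-coloring, every step changes the color, and $q+1$ colors in a row cannot be strictly monotone. Hence
\begin{equation}\label{eq:updown}
\text{every walk of length $q$ has an ascending step and a descending step.}
\end{equation}

(i) Let $Q$ have nodes $\sigma$, $\tau$ and $(v,r)$ for $v\in[M]$ and $0<r<q$. Read $(v,0)$ as $\sigma$ and $(v,q)$ as $\tau$, and give $(v,r)$ level $r$. For each step $(u,v)$ and each $r\in[q]$, add an arc from $(u,r-1)$ to $(v,r)$ carrying that step. The $\sigma$--$\tau$ paths of $Q$ correspond exactly to the walks of length $q$.

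Let $Q_1=Q$. To obtain $Q_{j+1}$, replace each arc of $Q_j$ by a new copy of $Q$, with $\sigma$ and $\tau$ identified with the tail and head of that arc. An arc of the copy carries the $j$ steps of the replaced arc, followed by its own step. Multiplying the old levels by $q$ makes room for the new ones, so $Q_j$ has levels $0,\ldots,q^j$ and at most $(qM^2)^j$ arcs.

A $\sigma$--$\tau$ path in $Q_{j+1}$ is the same as a $\sigma$--$\tau$ path in $Q_j$ together with an arbitrary walk of length $q$ for each of its arcs. By~\eqref{eq:updown} and induction on $j$, every $\sigma$--$\tau$ path in $Q_j$ has an arc with any prescribed pattern of $j$ ascents and descents. So $Q_J$ satisfies (S1). For (S2), use the $j$th segment of the given walk in every choice made at stage $j$.

(ii) For each walk of length $Jq$, join $\sigma$ to $\tau$ by a new path of $P$ arcs. Label these arcs with the $P$ ways to choose one step from each segment. Then (S2) is immediate and (S1) follows from~\eqref{eq:updown}. Each vertex lies on at most $(Jq+1)d^{Jq}$ such walks. \qed
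\end{proof}

\subsection{Switches}\label{sec:switch}
We now turn a selector into a network. Every node becomes a player, and $\sigma_m=\sigma$ and $\tau_m=\tau$ for all $m$. Put $T:=4qK+1$.

Consider an arc from $i$ to $j$ with label $(u_{ab},v_{ab})_{a,b}$. For each $a\in[K]$, we attach to it a \emph{switch} with new players $p(b,r)$, where $0\le b\le K$ and $0\le r\le T$. Let $V=\{u_{ab},v_{ab}:b\in[K]\}$ be the set of tournaments of this switch. Its comparisons are
\begin{equation}\label{eq:ends}
i\to_m p(b,0),\qquad p(b,T)\to_m j
\end{equation}
for $m\in V$ and $0\le b\le K$, and
\begin{equation}\label{eq:inner}
p(b-1,r)\to_{u_{ab}}p(b,r+1),\qquad p(b,r)\to_{v_{ab}}p(b-1,r+1)
\end{equation}
for $b\in[K]$ and $0\le r<T$. We shall see that an alternating label allows $j$ to be stronger than $i$, although every chain of wins leads from $i$ to $j$. A monotone label does not allow this.

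Give a node at level $l$ the \emph{depth} $l(T+2)$, and give $p(b,r)$ the depth of $i$ plus $r+1$. In every comparison, the loser is deeper than the winner by exactly one. The depths of $\sigma$ and $\tau$ are $0$ and $Z:=P(T+2)$.

Let $E$ be the least positive integer that bounds the number of comparisons in each tournament. Given an integer $A\ge1$, the reduction outputs $\cD(A,R)$ with
\begin{equation}\label{eq:R}
R:=Z(4AE+K).
\end{equation}

\subsection{Two Factors Suffice for Colorable Graphs}
\begin{lemma}\label{lem:yes}
Suppose that $\chi(G)\le q$. For every $\mu>1$, there is a two-factor model in which every observed result has probability at least $\mu/(1+\mu)$, and $|\theta_{mi}|\le(Z+L)(T+2)\log\mu$ for all $m,i$. In particular, $f\le n/\mu$ for this model, and so $\rho_2^*=1$.
\end{lemma}
\begin{proof}
Fix a proper coloring $c:[M]\to[q]$. We first define, for every player $i$ of the network, a function
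\begin{equation}\label{eq:form}
\varphi_m(i)=\beta_i+2c(m)\,t_i,\qquad\beta_i\in\mathbb{Z},\quad t_i\in\{0,1\},
\end{equation}
such that $\varphi_m(i)\ge\varphi_m(j)$ for every comparison $i\to_mj$.

On the nodes of the selector, $\varphi$ does not depend on $m$. It is $0$ on the nodes reachable from $\sigma$ along non-alternating arcs, and $1$ on the others. Thus $\varphi(\sigma)=0$, and $\varphi(\tau)=1$ by (S1).

Consider an arc from $i$ to $j$. If it does not alternate, then $\varphi(j)\le\varphi(i)$, and we give all players of its switches the constant value $\varphi(i)$. If it alternates, then in its $a$th switch we set
\begin{align*}
F_b(m)&:=\sum_{s=1}^b(-1)^{s+1}\big(2c(m)-c(u_{as})-c(v_{as})\big),\\
\varphi_m(p(b,r))&:=\varphi(i)-2qK+r+F_b(m).
\end{align*}
This has the form~\eqref{eq:form}, with $t=1$ for odd $b$ and $t=0$ for even $b$. By~\eqref{eq:alt},
\[
F_{b-1}(u_{ab})\ge F_b(u_{ab})+1\quad\text{and}\quad F_b(v_{ab})\ge F_{b-1}(v_{ab})+1,
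\]
so the comparisons~\eqref{eq:inner} are respected. Since $|F_b|\le2qK$, we have $\varphi_m(p(b,0))\le\varphi(i)$ and $\varphi_m(p(b,T))\ge\varphi(i)+1\ge\varphi(j)$. So the comparisons~\eqref{eq:ends} are respected too. Note that $|\varphi|\le T+1$ throughout.

Now put $\psi_m(i):=(Z+L)\varphi_m(i)-\mathrm{depth}(i)$. Every comparison $i\to_mj$ has $\psi_m(i)\ge\psi_m(j)+1$. Also $\psi_m(\tau)=L$ and $\psi_m(\sigma)=0$. Give each ladder player $\ell_s$ the constant value $\psi=L-s$. The winner of every match now exceeds the loser by at least one, and $|\psi|\le(Z+L)(T+2)$.

Let $[\bL]_{mi}=\mu^{\psi_m(i)}$. Each column of $\bL$ is a positive multiple of either the all-ones vector or the vector $(\mu^{2(Z+L)c(m)})_m$. Take these two vectors as the columns of $\bW$. \qed
\end{proof}

\subsection{A Large Gain Forces a Large Independent Set}
Fix a positive $K$-factor model and the set $S$ of Lemma~\ref{lem:ladder}. Write $u\preceq v$ if $x_v(k)-x_u(k)$ is non-decreasing in $k$. This relation is reflexive and transitive.

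\begin{lemma}\label{lem:walk}
If $|S|>\alpha(G)(Jq)^{K!}$, then, after a permutation of the factors, $S$ contains a walk $m_0\preceq m_1\preceq\cdots\preceq m_{Jq}$.
\end{lemma}
\begin{proof}
For a permutation $\pi$ of $[K]$, say that a step $(u,v)$ has type $\pi$ if $(x_v-x_u)(\pi(k))$ is non-decreasing in $k$. Every step has at least one type. Suppose that no walk of length $Jq$ in $S$ has all its steps of a common type. For $v\in S$, let $l_\pi(v)\in\{0,\ldots,Jq-1\}$ be the greatest length of a walk in $S$ that ends at $v$ and has all steps of type $\pi$. A step $(u,v)$ of type $\pi$ in $S$ has $l_\pi(v)>l_\pi(u)$. So $v\mapsto(l_\pi(v))_\pi$ properly colors $G[S]$ with at most $(Jq)^{K!}$ colors, which contradicts the assumption on $|S|$. \qed
\end{proof}

The next lemma says that, along a monotone sequence of tournaments, one cannot have $K$ players in turn each overtaking the previous one.

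\begin{lemma}\label{lem:overtake}
Let $u_1\preceq v_1\preceq u_2\preceq\cdots\preceq u_K\preceq v_K$. There are no vectors $y^0,\ldots,y^K\in\mathbb{R}^K$ such that, for all $b\in[K]$,
\begin{equation}\label{eq:over}
\ip{x_{u_b}}{y^{b-1}}>\ip{x_{u_b}}{y^b}\quad\text{and}\quad\ip{x_{v_b}}{y^b}>\ip{x_{v_b}}{y^{b-1}}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\kappa(m,y)$ be the largest index attaining the maximum in $\ip{x_m}{y}$. Adding a non-decreasing vector cannot decrease the largest maximizer. So $u\preceq v$ implies $\kappa(u,y)\le\kappa(v,y)$.

Assume~\eqref{eq:over}, and let $k=\kappa(u_b,y^{b-1})$ and $l=\kappa(v_b,y^b)$. Then
\begin{align*}
x_{u_b}(k)+y^{b-1}(k)&>x_{u_b}(l)+y^b(l),\\
x_{v_b}(l)+y^b(l)&>x_{v_b}(k)+y^{b-1}(k).
\end{align*}
Adding gives $(x_{v_b}-x_{u_b})(l)>(x_{v_b}-x_{u_b})(k)$, and so $l>k$. Therefore
\[
\kappa(u_1,y^0)<\kappa(v_1,y^1)\le\kappa(u_2,y^1)<\cdots<\kappa(v_K,y^K).
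\]
This chain in $[K]$ has $K$ strict inequalities, which is impossible. \qed
\end{proof}

\begin{lemma}\label{lem:switch}
Consider the $a$th switch of an arc from $i$ to $j$. Suppose that its set of tournaments $V$ lies in $S$ and that $u_{a1}\preceq v_{a1}\preceq\cdots\preceq u_{aK}\preceq v_{aK}$. Then some $m\in V$ satisfies $\ip{x_m}{y_j}\le\ip{x_m}{y_i}+(T+2)\eta$.
\end{lemma}
\begin{proof}
If not, there is $\gamma>\eta$ such that
\begin{equation}\label{eq:gap}
\ip{x_m}{y_j}>\ip{x_m}{y_i}+T\gamma+2\eta\qquad\text{for all }m\in V.
\end{equation}
Define $y^b(k):=\max_{0\le r\le T}\big(y_{p(b,r)}(k)-r\gamma\big)$. Then
\begin{equation}\label{eq:max}
\ip{x_m}{y^b}=\max_{0\le r\le T}\big(\ip{x_m}{y_{p(b,r)}}-r\gamma\big).
\end{equation}
Let $(m,s,s')$ be either $(u_{ab},b-1,b)$ or $(v_{ab},b,b-1)$, where $b\in[K]$. For $r\ge1$, the comparison $p(s,r-1)\to_mp(s',r)$ and~\eqref{eq:weak} give
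\[
\ip{x_m}{y_{p(s',r)}}-r\gamma<\ip{x_m}{y_{p(s,r-1)}}-(r-1)\gamma\le\ip{x_m}{y^s}.
\]
For $r=0$, the comparisons~\eqref{eq:ends}, together with~\eqref{eq:weak} and~\eqref{eq:gap}, give
\begin{align*}
\ip{x_m}{y_{p(s',0)}}&\le\ip{x_m}{y_i}+\eta<\ip{x_m}{y_j}-\eta-T\gamma\\
&\le\ip{x_m}{y_{p(s,T)}}-T\gamma\le\ip{x_m}{y^s}.
\end{align*}
By~\eqref{eq:max}, $\ip{x_m}{y^{s'}}<\ip{x_m}{y^s}$. These are the inequalities~\eqref{eq:over}, contrary to Lemma~\ref{lem:overtake}. \qed
\end{proof}

The tournament supplied by Lemma~\ref{lem:switch} may vary from arc to arc, so these inequalities cannot yet be added along a path. This is why each arc has $K$ switches. Together they control a potential that depends only on the walk.

\begin{lemma}\label{lem:pot}
Let $m_0\preceq\cdots\preceq m_{Jq}$, and put $B_a:=\{m_s:(a-1)Kq\le s\le aKq\}$ for $a\in[K]$. There is a function $\Phi:\mathbb{R}^K\to\mathbb{R}$ with the following property for all $y,y'\in\mathbb{R}^K$ and $D\in\mathbb{R}$. If each $B_a$ contains an $m$ with $\ip{x_m}{y'}\le\ip{x_m}{y}+D$, then $\Phi(y')\le\Phi(y)+D$.
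\end{lemma}
\begin{proof}
Define $z\in\mathbb{R}^K$ by $z(1)=0$ and
\[
z(k+1)-z(k)=x_{m_{kKq}}(k+1)-x_{m_{kKq}}(k),\qquad1\le k<K.
\]
Let $\Phi(y):=\ip{z}{y}$. If $m\in B_a$, then $m_{kKq}\preceq m$ for $k<a$, and $m\preceq m_{kKq}$ for $k\ge a$. Hence $x_m(k)-z(k)$ is non-decreasing up to $k=a$ and non-increasing afterwards. Its maximum is $\lambda:=x_m(a)-z(a)$. For the $m\in B_a$ given by the hypothesis, we obtain
\[
\lambda+z(a)+y'(a)\le\ip{x_m}{y'}\le\ip{x_m}{y}+D\le\lambda+\Phi(y)+D.
\]
Cancel $\lambda$ and maximize over $a$. \qed
\end{proof}

\begin{lemma}\label{lem:no}
For every graph $G$ and every selector, the dataset of Sec.~\ref{sec:switch} satisfies
\[
\rho_K^*\le\frac{2\alpha(G)\,(K^2q)^{K!}}{M}+\frac2A.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ladder}, it suffices to show that $|S|\le\alpha(G)(Jq)^{K!}$. Suppose not. Take the walk of Lemma~\ref{lem:walk} and the function $\Phi$ of Lemma~\ref{lem:pot}. By (S2), there is a $\sigma$--$\tau$ path whose labels are drawn from this walk.

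Consider an arc of this path, from $i$ to $j$. For each $a$, its $a$th switch satisfies the hypotheses of Lemma~\ref{lem:switch} and has $V\subseteq B_a$. Lemma~\ref{lem:pot} then gives $\Phi(y_j)\le\Phi(y_i)+(T+2)\eta$. Summing over the $P$ arcs and using~\eqref{eq:R},
\[
\Phi(y_\tau)\le\Phi(y_\sigma)+Z\eta\le\Phi(y_\sigma)+R.
\]
On the other hand, \eqref{eq:strong} holds at every vertex of the walk. Lemma~\ref{lem:pot} therefore also gives $\Phi(y_\sigma)\le\Phi(y_\tau)-(2R-\log K)$. Together these imply $R\le\log K$, contrary to~\eqref{eq:R}. \qed
\end{proof}

\subsection{Inapproximability for a Fixed Number of Factors}
We use the theorem of Feige and Kilian~\cite{FK}, derandomized by Zuckerman~\cite{Zuck}, in the gap form that their proofs establish. \emph{For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $M$-vertex graphs with $\chi(G)\le M^\varepsilon$ from those with $\alpha(G)\le M^\varepsilon$.} We may assume that $M$ exceeds any given constant.

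\begin{theorem}\label{thm:main}
Fix $K\ge2$ and $\delta\in(0,1)$. Given a dataset with $M$ tournaments, it is NP-hard to distinguish the case $\rho_2^*=1$ from the case $\rho_K^*\le M^{\delta-1}$.
\end{theorem}
\begin{proof}
Take $\varepsilon=\delta/(2(K!+1))$, $q=\lceil M^\varepsilon\rceil$, $A=M$, and the selector of Lemma~\ref{lem:sel}(i). The quantities $P,T,E,R,L$, and hence the size of the dataset, are polynomial in $M$. If $\chi(G)\le M^\varepsilon$, then $\rho_2^*=1$ by Lemma~\ref{lem:yes}. If $\alpha(G)\le M^\varepsilon$, then Lemma~\ref{lem:no} gives
\[
\rho_K^*\le\frac{2(2K^2)^{K!}M^{\delta/2}+2}{M}\le M^{\delta-1}
\]
for large $M$. \qed
\end{proof}

Thus, unless $\mathrm{NP}=\mathrm{RP}$, no choice of initialization, restarts or acceleration that keeps the MM algorithm of~\cite{Xia} in polynomial time can guarantee a score above $M^{\delta-1}$ on perfectly explainable data. Assuming that the model generated the data does not help. Call a list of pairings, each with its tournament, a \emph{schedule}.

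\begin{corollary}\label{cor:sample}
Fix $K\ge2$ and $\delta\in(0,1)$. Suppose that a randomized polynomial-time algorithm has the following property. For every schedule and every two-factor model that gives each favorite a winning probability of at least $0.99$, on results sampled from the model it returns a $K$-factor model of score at least $M^{\delta-1}$ with probability at least $2/3$, whenever $M$ is large enough. Then $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}
\begin{proof}
Run the algorithm on the dataset $\cD$ of Theorem~\ref{thm:main}, built with $\delta/2$ in place of $\delta$. If $\chi(G)\le q$, the model of Lemma~\ref{lem:yes} with $\mu=100n$ generates exactly $\cD$ on its schedule with probability at least $0.99$. So the algorithm succeeds on $\cD$ with probability at least $1/2$. In the other case, no model scores above $M^{\delta/2-1}$. Evaluating the score of the output to inverse-polynomial accuracy separates the cases with one-sided error. \qed
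\end{proof}

\section{Extensions and Discussion}\label{sec:ext}
\subsection{Results for Bounded Skills}
Here we use a theorem of Khot~\cite{Khot}, in the form also stated in~\cite{MS}. \emph{For every sufficiently large constant $q$, there is a constant $d$ such that, on $M$-vertex graphs of maximum degree at most $d$, it is NP-hard to distinguish $\chi(G)\le q$ from $\alpha(G)\le q^{-(\log q)/25}M$.}

\begin{theorem}\label{thm:bounded}
For every $K\ge2$ and $\delta\in(0,1/2)$, there is a constant $C$ such that the following two cases are NP-hard to distinguish, on datasets with at most $C$ matches per tournament:
\begin{enumerate}
\item some two-factor model with all entries of $\bW\bH$ in $[1,C]$ has score at least $1-\delta$;
\item $\rho_K^*\le\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $q$ large enough for Khot's theorem and so that $2q^{-(\log q)/25}(K^2q)^{K!}\le\delta/2$. Take $A=\lceil4/\delta\rceil$ and the selector of Lemma~\ref{lem:sel}(ii). A switch has comparisons only in tournaments that occur in the label of its arc. So $E$, $R$ and $L$ are bounded in terms of $K$ and $\delta$, and each tournament has at most $2L$ matches.

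If $\chi(G)\le q$, apply Lemma~\ref{lem:yes} with $\mu=2/\delta$. The score is at least $1-1/(\mu\log2)\ge1-\delta$. After rescaling, the entries of $\bL$ lie in $[1,C]$ for a constant $C$. In the other case, Lemma~\ref{lem:no} gives $\rho_K^*\le\delta$. \qed
\end{proof}

The next result shows that, unless $\mathrm{P}=\mathrm{NP}$, the skill ratios in Theorem~\ref{thm:bounded} must grow as $\delta\to0$. It likewise shows that the gap of Theorem~\ref{thm:main} requires log-skills with a range of order at least $M^{(1-\delta)/2}$.

\begin{proposition}\label{prop:range}
There are an absolute constant $c_1>0$ and a polynomial-time algorithm with the following property. If some two-factor model with all entries of $\bW\bH$ in $[1,e^B]$ has score $\rho_0>0$, the algorithm returns a two-factor model with score at least $c_1\rho_0^2/B^2$.
\end{proposition}
\begin{proof}
Let $U_{mi}$ be the number of wins minus the number of losses of $i$ in tournament $m$. The rows of $\bU$ sum to zero, and the margins of all matches sum to $\sum_{m,i}U_{mi}\theta_{mi}$. Let $\|\bU\|$ be the maximum of $\sum_{m,i}U_{mi}s_mt_i$ over $s\in[-1,1]^M$ and $t\in[-1,1]^N$.

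The rows of the given $\bL$ are positive vectors in a space of dimension at most two. So all of them lie in the cone generated by two of them, say $\lambda$ and $\lambda'$. With $\xi_i=\log(\lambda_i'/\lambda_i)\in[-B,B]$, we can write
\[
\theta_{mi}=a_m+\log\lambda_i+\log(1-\omega_m+\omega_me^{\xi_i}),\qquad\omega_m\in[0,1].
\]
The last term equals $\int_0^{\xi_i}s_m(z)\,dz$, where $s_m(z)=\omega_me^z/(1-\omega_m+\omega_me^z)\in[0,1]$. This integral is $\int_{-B}^Bs_m(z)t_i(z)\,dz$ for suitable $t_i(z)\in\{0,\pm1\}$. The three terms thus contribute $0$, at most $B\|\bU\|$, and at most $2B\|\bU\|$ to the sum of the margins. By~\eqref{eq:g},
\[
\rho_0\,n\log2\le\tfrac32B\|\bU\|.
\]

The algorithm of Alon and Naor~\cite{AN} finds, in polynomial time, sign vectors $s,t$ with $X:=\sum_{m,i}U_{mi}s_mt_i\ge c_0\|\bU\|$, where $c_0>0$ is absolute. Since $X\le2n$, the number $\nu:=\log(1+X/(2n))$ lies in $[X/(4n),X/(2n)]$. Return the skill matrix $(e^{\nu s_mt_i})_{m,i}$. It has at most two distinct rows, so it is a two-factor model. Its margins sum to $\nu X$, and each has absolute value at most $2\nu$. By~\eqref{eq:g}, its total gain is at least
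\[
\nu X/2-n\nu^2/2\ge\nu X/4\ge X^2/(16n).
\]
Dividing by $n\log2$ and using the lower bound on $\|\bU\|$ proves the claim. \qed
\end{proof}

\subsection{Results for a Growing Number of Factors}
When $K$ is unbounded, Lemma~\ref{lem:ladder} can be combined with the classical use of one order per color~\cite{Yannakakis,HJ,CLN}.

\begin{theorem}\label{thm:allK}
Fix $\delta\in(0,1/2)$. The following two cases are NP-hard to distinguish:
\begin{enumerate}
\item $\rho_2^*\ge M^{-\delta}$ and $\rho^*_{\lfloor M^\delta\rfloor}=1$;
\item $\rho_K^*\le KM^{\delta-1}$ for every $K\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the gap of~\cite{FK,Zuck} with $\varepsilon=\delta/2$. The network has two players $\sigma_v,\tau_v$ for each vertex $v$, and a comparison $\sigma_v\to_v\tau_u$ for each neighbor $u$ of $v$. Take $E=A=M$ and $R=4M^2+M$.

If $I$ is an independent set, all matches in the tournaments of $I$ agree with one linear order. List the ladders of $I$ first, each from $\tau_v$ to $\sigma_v$, and then all remaining players. So a single factor makes the results of these matches arbitrarily likely. One factor per color gives $\rho^*_{\chi(G)}=1$. One factor for the color class with the most matches, and a factor of equal skills for all other tournaments, give $\rho_2^*\ge1/\chi(G)$. This yields the first case when $\chi(G)\le M^{\delta/2}$.

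Now let $\alpha(G)\le M^{\delta/2}$. The claim is trivial for $K>M$, so take a positive model with $K\le M$ and the set $S$ of Lemma~\ref{lem:ladder}. Since $2R-\log K>\eta$, every $v\in S$ and every neighbor $u$ of $v$ satisfy $\ip{x_v}{y_{\tau_v}}>\ip{x_v}{y_{\tau_u}}$. If $k(v)$ attains the maximum on the left, then $y_{\tau_v}(k(v))>y_{\tau_u}(k(v))$. Adjacent vertices of $S$ therefore have different values of $k(\cdot)$, and $|S|\le K\alpha(G)$. Hence $\rho_K^*\le(2KM^{\delta/2}+2)/M\le KM^{\delta-1}$ for large $M$. \qed
\end{proof}

Since $\delta$ is arbitrary, the ratio $M/(K-1)$ in Proposition~\ref{prop:sep} cannot be improved by any fixed power of $M$ unless $\mathrm{P}=\mathrm{NP}$, however $K\ge2$ grows with $M$.

\section{Conclusion and Future Work}\label{sec:con}
For every fixed $K\ge2$, and unless $\mathrm{P}=\mathrm{NP}$, separate fitting has the best worst-case exponent among polynomial-time methods for the BTL-NMF likelihood gain. This is so even on data that two factors explain perfectly. A substantially better guarantee on the likelihood must therefore use further assumptions, for example on the schedule or on the range of the skills.

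Three questions remain open. First, we do not know whether the promise $\rho_2^*=1$ of Theorem~\ref{thm:main} can be combined with the polynomially large $K$ of Theorem~\ref{thm:allK}. Both the size of our selectors and the loss in Lemma~\ref{lem:walk} require $K$ to be small. Second, we have not determined the best guarantee when the number of players is comparable to the number of tournaments. Third, it would be interesting to know whether the rate $1/B^2$ in Proposition~\ref{prop:range} is optimal.

\end{document}
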